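# The Limit Shape of Reversal Quasi-Newton Matrices in the Smooth Case

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The "reversal" quasi-Newton formulae of Lemaréchal and Sagastizábal are designed to shrink the metric $M_n$ of a proximal method. We ask whether the shrinking matrices still reveal the Hessian $A$ at the minimizer. We assume exact proximal steps and a strictly convex $C^2$ function on $\mathbb R^N$ whose Hessian is positive definite and Hölder continuous at the minimizer. For the BFGS and symmetric rank-one formulae, we attach to every run an integer $d\le N$ such that the error quotient is asymptotic to $d/n$, and $d$ eigenvalues of $M_n^{-1}A$ equal $(n+z_i\sqrt n)/d+o(\sqrt n)$, where the $z_i$ are the zeros of the Hermite polynomial of degree $d$. The other eigenvalues converge. If the function is analytic, then $d=N$ for almost every initial point and matrix, and $nM_n/N$ tends to $A$.

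**Key words.** Hermite polynomials, Moreau-Yosida regularization, proximal point, quasi-Newton algorithms, superlinear convergence, variable metric.

**AMS Subject Classification.** Primary: 90C53. Secondary: 65K05, 90C25.

## 1 Introduction

We consider the minimization of a smooth convex function $f:\mathbb R^N\to\mathbb R$ by the variable metric proximal method

$$x_{n+1}=\operatorname{argmin}_x\big[f(x)+\tfrac12\langle M_n(x-x_n),x-x_n\rangle\big].\tag{1}$$

The optimal value in (1), as a function of $x_n$, is the Moreau-Yosida regularization $F_n$ of $f$. Lemaréchal and Sagastizábal [LS94] observed that $\nabla f(x)$ is the gradient of $F_n$ at $x+M_n^{-1}\nabla f(x)$. Hence, with $g_n:=\nabla f(x_n)$, the vectors

$$s_n:=x_{n+1}-x_n,\qquad v_n:=g_{n+1}-g_n,\qquad u_n:=s_n+M_n^{-1}v_n\tag{2}$$

provide a secant pair $(u_n,v_n)$ for $F_n$. A *reversal* update is a quasi-Newton update satisfying $M_{n+1}u_n=v_n$.

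Such an update chases a moving target. If $f$ is quadratic with Hessian $A$, the Hessian of $F_n$ is $(M_n^{-1}+A^{-1})^{-1}$. Copying it exactly at each iteration would give $M_n^{-1}=M_0^{-1}+nA^{-1}$, hence $nM_n\to A$. The actual update sees only one direction per iteration, and nothing visible forces these directions to explore the space. This raises our question: *once rescaled, do the reversal matrices converge, and is their limit the Hessian?*

Under the smoothness assumption (A) of §2, the answer is as follows.

- Every run selects a subspace, of some dimension $d$, and identifies the curvature of $f$ along it. The error quotient is asymptotic to $d/n$.
- The second term in the expansion of the corresponding eigenvalues depends only on $d$. It is given by the zeros of a Hermite polynomial.
- For analytic $f$ and almost every start, $d=N$ and $nM_n\to N\nabla^2f(\bar x)$, where $\bar x$ is the minimizer.

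The closest earlier results fall into three groups.

(i) *Reversal updates.* Theorem 14 of [LS94] gives superlinear convergence when $M_n$ is a multiple of the identity, and the extension to BFGS is left open there. Global and local convergence of conceptual reversal algorithms is studied further in [LS97]. For other quasi-Newton proximal methods, see [BGLS95], [MSQ98]. We know of no earlier result giving the limit shape of reversal matrices or the exact error quotient.

(ii) *Convergence of the matrices.* In ordinary quasi-Newton methods, the BFGS and DFP matrices converge under standard local assumptions, but not necessarily to the Hessian [GP83]. The symmetric rank-one (SR1) matrices reach the Hessian if the steps are uniformly linearly independent [CGT91], and greedy methods reach it by choosing artificial directions [RN21a]. Here there are no artificial directions, and uniform linear independence is false (Remark 12).

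(iii) *Explicit rates.* Upper bounds on the superlinear rate of ordinary quasi-Newton methods are given in [RN21b]. For (1), we obtain an asymptotic equality along every run.

Several of our tools are borrowed. Trace and determinant estimates go back to [Pow76], [BN89], and rank-one additions that equalize a spectrum occur in optimal design [Wyn70]. The characterization of Hermite zeros by an energy is due to Stieltjes [Sze75, §6.7]. The differential equation of §5.3 is a forced version of the Toda flow [DNT83], and we treat it in the spirit of LaSalle's invariance principle.

The algorithm and the two main theorems are stated in §2. In §3 we study one step on a quadratic and show that every run follows such steps very closely. The subspace is constructed in §4, the limit shape is found in §5, and §6 determines $d$.

## 2 Description of the Algorithm

We work throughout under the following assumption.

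**(A)** *The function $f$ is strictly convex and $C^2$. It has a minimizer $\bar x$, the matrix $A:=\nabla^2f(\bar x)$ is positive definite, and $\|\nabla^2f(x)-A\|=O(|x-\bar x|^\gamma)$ near $\bar x$ for some $\gamma>0$.*

It is convenient to update $H_n:=M_n^{-1}$.

**Algorithm 1.**

*Step 0 (Initialization).* Choose $\phi\in[0,1]$, $x_0\ne\bar x$ and a symmetric positive definite $M_0$. Set $n=0$.

*Step 1 (Proximal point).* Compute $x_{n+1}$ from (1) and $(s,v,u)=(s_n,v_n,u_n)$ from (2).

*Step 2 (Update).* With $\sigma:=\langle s,v\rangle$ and $w:=u/\langle u,v\rangle-s/\sigma$, set

$$H_{n+1}:=H_n+\frac{ss^\top}{\sigma}-\phi\,\sigma\,ww^\top.\tag{3}$$

Increase $n$ and return to Step 1. □

For $\phi=0$, (3) is the SR1 formula for the pair $(u,v)$. For $\phi=1$, expanding $ww^\top$ gives the inverse form of the BFGS formula

$$M^{B}=M_n+\frac{vv^\top}{\langle u,v\rangle}-\frac{M_nuu^\top M_n}{\langle M_nu,u\rangle}.\tag{4}$$

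These are the two full-matrix quasi-Newton formulae considered in [LS94]. The optimality condition in (1) is

$$s_n=-H_ng_{n+1}.\tag{5}$$

By induction, $x_n\ne\bar x$, $s_n\neq0$, $\langle u,v\rangle>\sigma>0$ and $H_{n+1}\succeq(M^B)^{-1}\succ0$. Thus the algorithm is well defined and never stops.

Let $\mathcal H_d$ be the Hermite polynomial of degree $d$, which solves $\mathcal H_d''-2z\mathcal H_d'+2d\,\mathcal H_d=0$. Denote its zeros by $z_1<\dots<z_d$.

**Theorem 2.** *Assume (A). For every run of Algorithm 1, $x_n\to\bar x$, and there is a subspace $E$ of dimension $d\in\{1,\dots,N\}$ with the following properties.*

*(i) The matrices $\frac dnM_n^{-1}A$ converge to the $A$-orthogonal projector onto $E$.*

*(ii) The $d$ largest eigenvalues of $M_n^{-1}A$ are*

$$\frac{n+z_i\sqrt n}{d}+o(\sqrt n),\qquad i=1,\dots,d.$$

*The other $N-d$ eigenvalues have finite positive limits.*

*(iii) In any norm, $\displaystyle\lim_{n\to\infty}n\,\frac{|x_{n+1}-\bar x|}{|x_n-\bar x|}=d$.*

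*In particular, if $d=N$, then $nM_n/N\to A$ and, in the spectral norm,*

$$\sqrt n\,\Big\|\frac nNA^{-1/2}M_nA^{-1/2}-I\Big\|\to z_N .$$

**Theorem 3.** *Assume (A) and fix $\phi$.*

*(i) If $f$ is quadratic, $d$ is the dimension of the span of the vectors $(M_0^{-1}A)^i(x_0-\bar x)$, $i\ge0$.*

*(ii) If $f$ is real-analytic on $\mathbb R^N$, then $d=N$ for Lebesgue-almost every $(x_0,M_0)$.*

The algorithm is invariant under affine changes of variables. In all proofs we therefore take

$$\bar x=0,\qquad f(0)=0,\qquad A=I.$$

The letters $c$ and $C$ denote positive constants independent of $n$, and $e_n:=s_n/|s_n|$.

## 3 Some Basic Results

### 3.1 One Step on a Quadratic

Let $H\succ0$ and $s\ne0$ be given in a Euclidean space of dimension $p$. Set

$$e:=s/|s|,\qquad a:=\langle He,e\rangle,\qquad m:=\langle H^{-1}e,e\rangle,\qquad b:=He-ae.$$

Then $b\perp e$ and $am\ge1$. If $f=\frac12|\cdot|^2$, we have $v=s$, and (3) and (5) transform $(H,s)$ into

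$$H^+:=H+ee^\top-\phi\frac{bb^\top}{(1+a)^2},\qquad s^+:=(I+H^+)^{-1}H^+H^{-1}s.\tag{6}$$

We call (6) the *model step*. Our main tool is the *Krylov volume* $K_j(H,s)$, the $j$-dimensional volume of the parallelepiped built on $s,Hs,\dots,H^{j-1}s$.

**Lemma 4.** *Let $\alpha:=\det H^+/\det H$ and $\beta:=\phi(am-1)/(1+a)^2$.*

*(i) We have $0\le\beta\le\frac m{1+a}$ and $\frac{1+m}{1+a}\le\alpha-1\le m$. Moreover*

$$s^+=Rs,\quad\text{where }R:=(I+H^+)^{-1}(\alpha I+\beta H^+).$$

*(ii) $|(I+H^+)s^+|\le(\alpha-1)\,|(I+H)s|$.*

*(iii) $K_j(H^+,s^+)\ge(1+\|H^+\|)^{-j}K_j(H,s)$, and the two volumes vanish simultaneously. For $j=p$,*

$$K_p(H^+,s^+)=\det R\cdot K_p(H,s).$$

*Proof.* We have $\langle H^{-1}b,e\rangle=1-am$ and $\langle H^{-1}b,b\rangle=a(am-1)$. The determinant formula for a rank-two correction then gives

$$\alpha=1+m-\beta(1+a).$$

This decreases from $1+m$ to $1+\frac{1+m}{1+a}$ as $\phi$ goes from 0 to 1. The bounds on $\beta$ are clear. Since $H^+e=(1+a)e+b$,

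$$H^+H^{-1}e=(1+m)e+\beta b=(\alpha I+\beta H^+)e,$$

which proves (i). For (ii), compare the orthogonal decompositions $(1+m)e+\beta b$ and $(I+H)e=(1+a)e+b$ term by term.

For (iii), let $\mathcal K_i$ be the span of $s,\dots,H^{i-1}s$. The matrix $H^+-H$ maps $s$ into $\mathcal K_1$, and its range lies in $\mathcal K_2$. By induction, $(H^+)^is-H^is\in\mathcal K_i$. Hence $K_j(H^+,s)=K_j(H,s)$. Because $R$ commutes with $H^+$, the parallelepiped of $(H^+,s^+)$ is the image under $R$ of that of $(H^+,s)$. It remains to note that $R\succeq(I+H^+)^{-1}$. □

### 3.2 Comparison with the Model Step

**Lemma 5.** *In Algorithm 1, $\{M_n\}$ is bounded, $\operatorname{tr}H_n\le n+C$, and $x_n\to0$ at least r-linearly.*

*Proof.* The values $f(x_n)$ decrease. On the compact set $\{f\le f(x_0)\}$ we have $\nabla^2f\preceq LI$ and $f(x)\ge c|x|^2$. Compare $x_{n+1}$ in (1) with $(1-t)x_n$, where $t=c/(c+\|M_n\|)$. By convexity,

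$$f(x_{n+1})\le\Big(1-\frac{c}{2(c+\|M_n\|)}\Big)f(x_n).\tag{7}$$

Write $v_n=A_ns_n$, where $A_n$ is the mean of $\nabla^2f$ over $[x_n,x_{n+1}]$. Set $\varepsilon_n:=\|A_n-I\|$, so that $\varepsilon_n=O(f(x_n)^{\gamma/2})$.

From $M_{n+1}\preceq M^B$ and $|v|^2\le L\sigma$, (4) gives $\operatorname{tr}M_{n+1}\le\operatorname{tr}M_n+L$. Thus $\|M_n\|=O(n)$. By (7), $f(x_n)\to0$, hence $\varepsilon_n\to0$.

Now suppose $\varepsilon_n\le\frac12$. Drop the index, scale $(s,v,u)$ so that $|s|=1$, and set $a:=\langle Hv,v\rangle$, $m:=\langle Ms,s\rangle$. Then

$$\langle u,v\rangle=a+\sigma,\qquad\langle Mu,u\rangle=a+2\sigma+m\ge1,\qquad am\ge\sigma^2 .$$

Also $2\sigma-|v|^2=1-|v-s|^2\ge0$ and $|Mu|^2=|Ms+v|^2\ge|v|^2+2m-\varepsilon^2$. Therefore

$$\begin{aligned}(a+\sigma)|Mu|^2-(a+2\sigma+m)|v|^2&\ge(2m-\varepsilon^2)(a+\sigma)-|v|^2(\sigma+m)\\&\ge(2\sigma-|v|^2)(\sigma+m)-\varepsilon^2(a+\sigma)\\&\ge-\varepsilon^2(a+\sigma).\end{aligned}$$

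With (4), this yields $\operatorname{tr}M_{n+1}\le\operatorname{tr}M_n+\varepsilon_n^2$.

It follows that $\|M_n\|=o(n)$, and by (7), $f(x_n)$ decreases faster than any power of $n$. So $\sum\varepsilon_n<\infty$ and $\{M_n\}$ is bounded. Now (7) gives linear convergence. Finally, (3) gives $\operatorname{tr}H_{n+1}\le\operatorname{tr}H_n+1/(1-\varepsilon_n)$ for large $n$. □

We need two scales of magnitude. A sequence is called

- *negligible* if it is $O((n!)^{-\delta})$ for some $\delta>0$;
- *moderate* if it is $O((n!)^{\delta})$ for every $\delta>0$.

The product of a negligible sequence and a moderate one is negligible, and so are the tails of a negligible series. We write $U_n\simeq U_n'$ when $U_n-U_n'$ is negligible.

Consider a sequence of pairs $(H_n,s_n)$, defined for large $n$, with

$$H_n\succ0,\qquad s_n\ne0,\qquad\|H_n^{-1}\|=O(1),\qquad\|H_n\|=O(n).\tag{8}$$

Its *defect* is

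$$\eta_n:=\|H_{n+1}-H_n^+\|+|s_{n+1}-s_n^+|/|s_n| .$$

We call the sequence a *pseudo-orbit* if its defect is negligible. The following fact will be used repeatedly: under (8), the model step and the $K_j$ have local Lipschitz constants at $(H_n,e_n)$ that grow at most polynomially with $n$.

**Lemma 6.** *Assume (8) and $\eta_n=O(\theta^n)$ for some $\theta<1$. Set $r_n:=\det H_{n+1}/\det H_n$. There is an $n_0$ such that, for $n\ge n_0$, we have $r_n>1$, $|s_{n+1}|\ge c|s_n|/n$ and*

$$|s_n|\le C\prod_{k=n_0}^{n-1}(r_k-1).\tag{9}$$

*Furthermore, $n!\,|s_n|$ and its inverse are both moderate.*

*Proof.* By Lemma 4(i), $c/n\le\alpha_n-1\le C$. The difference $r_n-\alpha_n$ is geometrically small, so $r_n>1$ eventually. Lemma 4(ii) gives, for some $\theta_1<1$,

$$|(I+H_{n+1})s_{n+1}|\le(1+O(\theta_1^n))\,(r_n-1)\,|(I+H_n)s_n|,$$

and (9) follows.

The $r_k$ are bounded and $\sum_{k<n}\log r_k=O(\log n)$. Hence $\sum_{k<n}(r_k-1)=O(\log n)$. The arithmetic-geometric mean inequality in (9) then gives $n!\,|s_n|\le\exp O(n\log\log n)$.

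On the other hand, $R\succeq(I+H^+)^{-1}$ gives $|s_{n+1}|\ge c|s_n|/n$. Thus $n!\,|s_n|\ge c^n$. □

**Corollary 7.** *Every run of Algorithm 1 is a pseudo-orbit.*

*Proof.* Lemma 5 gives (8). From (5),

$$s_{n+1}=(I+H_{n+1}A_{n+1})^{-1}H_{n+1}M_ns_n .$$

This relation and (3) reduce to (6) when $A_n=A_{n+1}=I$. Therefore $\eta_n\le n^{O(1)}(\varepsilon_n+\varepsilon_{n+1})$, which is geometrically small, and Lemma 6 applies.

Since $g_n=-M_ns_n-v_n$, we have $|x_n|=O(|g_n|)=O(|s_n|)$. So $x_n$ is negligible, and so are $\varepsilon_n$ and $\eta_n$. □

## 4 The Active Subspace

The Krylov volumes of a pseudo-orbit may be very small. We show that they are either so small that they can be treated as zero, or much larger than the defect.

**Lemma 8.** *For a pseudo-orbit and each $j$, either $K_j(H_n,e_n)$ is negligible, or its inverse is moderate.*

*Proof.* Choose $\Lambda$ with $1+\|H_n^+\|\le\Lambda(n+1)$ for all $n$, and set

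$$Y_n:=(\Lambda^nn!)^jK_j(H_n,s_n)=(\Lambda^nn!\,|s_n|)^j\,K_j(H_n,e_n).$$

By Lemma 6, the factor $(\Lambda^nn!\,|s_n|)^j$ and its inverse are moderate. Lemma 4(iii) therefore gives $Y_{n+1}\ge Y_n-\zeta_n$, with $\zeta_n\ge0$ negligible.

If $Y_n>\sum_{k\ge n}\zeta_k$ for some $n$, then $\liminf Y_n>0$ and the second alternative holds. Otherwise $Y_n$ is negligible and the first one holds. □

Note that $K_1(H_n,e_n)=1$ and $K_{N+1}=0$. We *define* $d$ as the largest $j$ for which $1/K_j(H_n,e_n)$ is moderate.

**Proposition 9.** *For every run there is a subspace $E$ of dimension $d$ with the following properties, where $P$ is the orthogonal projector onto $E$ and $Q:=I-P$.*

*(i) $Qe_n\simeq0$ and $H_n\simeq PH_nP+QH_nQ$.*

*(ii) $QH_nQ$ converges, and its limit is positive definite on $E^\perp$.*

*(iii) The pairs $(PH_nP|_E,\,Ps_n)$ form a pseudo-orbit in $E$, for which the inverse of $K_d(PH_nP,Pe_n)$ is moderate.*

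*Proof.* Let $B_n$ be the matrix with columns $e_n,H_ne_n,\dots,H_n^{d-1}e_n$. Its smallest singular value is at least $K_d(H_n,e_n)/\|B_n\|^{d-1}$, so its pseudo-inverse $B_n^-$ is moderate. Set $P_n:=B_nB_n^-$ and $Q_n:=I-P_n$.

Only the last column of $Q_nH_nB_n$ can be nonzero. Its norm is $K_{d+1}(H_n,e_n)/K_d(H_n,e_n)$, which is negligible by Lemma 8. Thus $Q_nH_nP_n\simeq0$, that is,

$$H_n\simeq\tilde H_n:=P_nH_nP_n+Q_nH_nQ_n .$$

Apply the model step to $(\tilde H_n,e_n)$. The range of $P_n$ contains $e_n$ and is invariant under $\tilde H_n$. By (6), the step leaves the second block unchanged and acts on the first as the $d$-dimensional model step. In particular, all Krylov vectors of the new pair lie in the range of $P_n$. Since the defect is negligible and $|s_n|/|s_{n+1}|=O(n)$, we obtain

$$Q_nB_{n+1}\simeq0,\qquad Q_n(H_{n+1}-H_n)\simeq0 .$$

The first relation gives $Q_nP_{n+1}\simeq0$. For orthogonal projectors of equal rank, $\|P_{n+1}-P_n\|=\|Q_nP_{n+1}\|$. Hence $P_n$ has a limit $P$, and $P_n\simeq P$. This proves (i).

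The second relation shows that $QH_nQ$ has negligible increments. Together with the boundedness of $M_n$, this proves (ii). For (iii), apply the same description of the model step to the pair $(PH_nP+QH_nQ,\,Pe_n)$, which is negligibly close to $(H_n,e_n)$. □

## 5 Limit Shape of the Matrices

Until §5.4, $(H_n,s_n)$ denotes a pseudo-orbit in dimension $d$ such that the inverse of

$$\kappa_n:=K_d(H_n,e_n)$$

is moderate. The defect then changes $\log\kappa_n$ only by a negligible amount at each step.

### 5.1 Isotropy

The trace of $H_n$ grows by at most about one unit per iteration. We now show that the determinant grows almost as fast as this allows.

**Proposition 10.** *We have $\operatorname{tr}H_n=n+O(\log n)$ and*

$$H_n=\frac nd\big(I+O(\omega_n)\big),\qquad\text{where }\omega_n:=\sqrt{\log n/n}.$$

*Proof.* By Lemma 4(iii), $K_d(H_n,s_n)$ is multiplied at each step by $\det R_n$, up to a negligible relative error. Since $\det R_n\ge1/\det(I+H_n^+)$, for $n_0$ large enough we get

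$$\kappa_n|s_n|^d\ge c\prod_{k=n_0}^{n-1}\det(I+H_{k+1})^{-1}.$$

Now $\kappa_n\le n^{O(1)}$, and $|s_n|$ is bounded by (9). Hence

$$1\le n^{O(1)}\prod_{k=n_0}^{n-1}(r_k-1)\det(I+H_{k+1})^{1/d}.\tag{10}$$

Set $D_k:=(\det H_k)^{1/d}$. Then $\det(I+H_{k+1})^{1/d}\le D_{k+1}\exp\|H_{k+1}^{-1}\|$. The inequality $1-y^d\le d(1-y)$, applied to $y=D_k/D_{k+1}$, gives

$$(r_k-1)D_{k+1}\le r_k\,d\,(D_{k+1}-D_k).$$

Insert these two bounds in (10). Use $\prod_{k<n}r_k=O(n^d)$, and apply the arithmetic-geometric mean inequality to the positive increments $D_{k+1}-D_k$. We obtain

$$\frac{d\,D_n}{n-n_0}\ge\exp\Big(-\frac{C\log n+\sum_{k\le n}\|H_k^{-1}\|}{n-n_0}\Big).\tag{11}$$

We use (11) twice. First, $H_k^{-1}$ is bounded, so $D_n\ge cn$. This implies

$$\|H_n^{-1}\|\le\|H_n\|^{d-1}/D_n^d=O(1/n).$$

With this improved bound, (11) gives $dD_n\ge n-C\log n$. Because $\operatorname{tr}H^+\le\operatorname{tr}H+1$, we have altogether

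$$n-C\log n\le dD_n\le\operatorname{tr}H_n\le n+C .$$

Write the eigenvalues of $H_n$ as $(1+\xi_i)\operatorname{tr}H_n/d$, so that $\sum\xi_i=0$. The last display gives $\sum_i[\xi_i-\log(1+\xi_i)]=O(\omega_n^2)$, whence $\xi_i=O(\omega_n)$. □

### 5.2 A Lyapunov Function

Dropping the index $n$, set

$$G:=I+H,\qquad T:=\operatorname{tr}G,\qquad X:=\frac dTG-I,$$

$$\mu:=\langle Xe,e\rangle,\qquad\nu:=|Xe|^2-\mu^2,\qquad\ell:=-\log\det(I+X).$$

Then $\operatorname{tr}X=0$, $X=O(\omega)$ and $1/T=O(\omega^2)$. Note that $\sum\omega_n^3<\infty$.

**Lemma 11.** *Along the pseudo-orbit,*

$$X_{n+1}=X_n+\frac{d\,e_ne_n^\top-I}{T_n}+O(\omega_n^3),\qquad e_{n+1}=e_n-(X_n-\mu_nI)e_n+O(\omega_n^2).\tag{12}$$

*Moreover, the quantity*

$$W:=T\ell-\log\kappa+\frac{d(d-1)}4\log T+\frac d4\mu$$

*satisfies*

$$W_{n+1}-W_n=-\frac d2\mu_n^2+O(\omega_n^3).\tag{13}$$

*Proof.* The defect is absorbed by the error terms, so it suffices to treat the model step.

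The matrix $Z:=\phi\,bb^\top/(1+a)^2$ has trace $\tau=\phi\nu/(1+\mu)^2=O(\omega^2)$. We have $G^+=G+ee^\top-Z$ and $T^+=T+1-\tau$. Therefore

$$X^+=X+\frac{d(ee^\top-Z)-(1-\tau)(I+X)}{T^+},$$

which gives the first part of (12).

By Lemma 4(i), $\beta=O(n^{-2})$. So $\alpha I+\beta H^+$ is a positive multiple of $I+O(\omega/n)$, and

$$R\ \text{ is a positive multiple of }\ (I+X^+)^{-1}+O(\omega^3).\tag{14}$$

This gives the second part of (12). Combining the two parts,

$$\mu^+-\mu=\frac{d-1}T-2\nu+O(\omega^3).\tag{15}$$

Next, $\kappa^+=\kappa\det R/|Re|^d$ by Lemma 4(iii). We have

$$|(I+X^+)^{-1}e|^2=1-2\Big(\mu+\frac{d-1}T\Big)+3(\mu^2+\nu)+O(\omega^3).$$

Taking logarithms and using (14),

$$\log\kappa^+-\log\kappa=\ell^++d\Big(\mu+\frac{d-1}T-\frac12\mu^2-\frac32\nu\Big)+O(\omega^3).\tag{16}$$

Finally we treat $\ell=d\log(T/d)-\log\det G$. On the one hand,

$$dT\log\frac{T^+}T=d(1-\tau)-\frac d{2T}+O(\omega^3).$$

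On the other hand, $TG^{-1}=d(I+X)^{-1}$ and $T(G+ee^\top)^{-1}=dI+O(\omega)$, so that

$$\begin{aligned}T\log\frac{\det G^+}{\det G}&=T\log\big(1+\langle G^{-1}e,e\rangle\big)+T\log\det\big(I-(G+ee^\top)^{-1}Z\big)\\&=d(1-\mu+\mu^2+\nu)-\frac{d^2}{2T}-d\tau+O(\omega^3).\end{aligned}$$

The terms in $\tau$ cancel on subtraction. Since $T^+\ell^+-T\ell=(1-\tau)\ell^++T(\ell^+-\ell)$ and $\ell^+=O(\omega^2)$, we get

$$T^+\ell^+-T\ell=\ell^++d(\mu-\mu^2-\nu)+\frac{d(d-1)}{2T}+O(\omega^3).\tag{17}$$

Now combine (15), (16), (17) and $\log T^+-\log T=1/T+O(\omega^3)$. The terms in $\ell^+$, $\mu$, $\nu$ and $1/T$ all cancel, and (13) remains. □

### 5.3 The Hermite Configuration

Set $h_n:=T_n^{-1/2}$ and $S_n:=X_n/h_n$. For a symmetric matrix $S$ and a unit vector $e$, define the energy

$$\mathcal E(S,e):=\tfrac12\operatorname{tr}S^2-\log K_d(S,e).$$

We have $T\ell=\frac12\operatorname{tr}S^2+O(n\omega^3)$, and $n\omega^3\to0$. Also $\kappa=(\sqrt T/d)^{d(d-1)/2}K_d(S,e)$. Consequently

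$$W_n=\mathcal E(S_n,e_n)+\frac{d(d-1)}2\log d+o(1).\tag{18}$$

**Minimizers of the energy.** Let $\xi_1\le\dots\le\xi_d$ be the eigenvalues of $S$, and let $p_i$ be the squared components of $e$ in an orthonormal eigenbasis. The Vandermonde formula gives

$$\mathcal E=\tfrac12\sum_i\xi_i^2-\sum_{i<j}\log(\xi_j-\xi_i)-\tfrac12\sum_i\log p_i .$$

Thus $\mathcal E$ is bounded from below and has compact sublevel sets. The last sum is optimal exactly when all $p_i=1/d$.

The remaining part is strictly convex on $\xi_1<\dots<\xi_d$. Its stationarity conditions are $\xi_i=\sum_{j\ne i}(\xi_i-\xi_j)^{-1}$. The zeros $z_i$ satisfy them, because $\mathcal H_d''(z_i)=2z_i\mathcal H_d'(z_i)$; this is Stieltjes' argument. So $(S,e)$ minimizes $\mathcal E$ exactly when its spectral measure $\sum p_i\delta_{\xi_i}$ is the uniform measure on $\{z_1,\dots,z_d\}$.

**Convergence of the energy.** By (13) and (18), $\mathcal E(S_n,e_n)$ has a finite limit, $\{S_n\}$ is bounded, and

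$$\sum_nh_n^2\langle S_ne_n,e_n\rangle^2=\sum_n\mu_n^2<\infty.\tag{19}$$

We now show that this limit is the minimum of $\mathcal E$.

By (12), the passage from $(S_n,e_n)$ to $(S_{n+1},e_{n+1})$ is, up to $o(h_n)$, an Euler step of length $h_n$ for the system

$$\dot S=d\,ee^\top-I,\qquad\dot e=-Se+\langle Se,e\rangle e.\tag{20}$$

Let $t_n:=\sum_{k<n}h_k$. Then $t_n\sim2\sqrt n$ and $h_n\sim2/t_n$. For each integer $i$, set

$$J_i:=\sum_{n\,:\,i\le t_n<i+1}h_n\langle S_ne_n,e_n\rangle^2 .$$

By (19), $\sum J_i/i<\infty$, so a subsequence of $\{J_i\}$ tends to 0. Interpolate the points $(S_n,e_n)$ linearly at the times $t_n$, and restrict to the corresponding windows $[i,i+1]$. By Ascoli's theorem, a further subsequence converges uniformly to a solution of (20) on a unit interval. Along this solution, $\langle Se,e\rangle\equiv0$.

For a solution of (20), the moments $\rho_j:=\langle S^je,e\rangle$ obey

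$$\dot\rho_j=d\sum_{i=0}^{j-1}\rho_i\rho_{j-1-i}-j\rho_{j-1}-2\rho_{j+1}+2\rho_1\rho_j,\qquad j\ge1.$$

Here $\rho_0\equiv1$ and $\rho_1\equiv0$. By induction, all the moments are constant, and

$$2\rho_{j+1}=d\sum_{i=0}^{j-1}\rho_i\rho_{j-1-i}-j\rho_{j-1}.\tag{21}$$

The moments of the uniform measure on the $z_i$ also start with $1,0$ and satisfy (21). Indeed, their generating function $\psi:=\mathcal H_d'/(d\,\mathcal H_d)$ solves $\psi'+d\psi^2=2(z\psi-1)$, and (21) expresses the equality of the coefficients of $z^{-j-1}$.

Finitely supported measures are determined by their moments. Hence a subsequence of $(S_n,e_n)$ converges to a minimizer of $\mathcal E$, and so $\mathcal E(S_n,e_n)\to\min\mathcal E$. Every cluster point is therefore a minimizer. We have proved:

$$\text{the eigenvalues of }S_n\text{ tend to }z_1,\dots,z_d,\text{ and all the weights }p_i\text{ tend to }1/d.\tag{22}$$

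### 5.4 Proof of Theorem 2

We return to a run of Algorithm 1 and apply §§5.1–5.3 to the pseudo-orbit of Proposition 9(iii). On $E$ we have

$$PH_nP=\frac{T_nI+\sqrt{T_n}\,S_n}d-I,\qquad T_n=n+O(\log n).$$

Statements (i) and (ii) follow from (22) and Proposition 9(i), (ii).

For (iii), Propositions 9 and 10 give $nM_ne_n=d\,e_n+o(1)$. By (5), $g_{n+1}=-M_ns_n$, and also $x_{n+1}=g_{n+1}+o(|g_{n+1}|)$. Hence

$$nx_{n+1}=-d\,s_n+o(|s_n|),\qquad x_n=x_{n+1}-s_n=-s_n+o(|s_n|).\tag{23}$$

This proves (iii) in any norm.

The last assertion follows from (ii) by inverting the eigenvalues, since $z_1=-z_N$ when $d=N$. □

**Remark 12.** By (12), (21) and (22), in the normalized coordinates,

$$\sqrt n\,|e_{n+1}-e_n|\to\sqrt{(d-1)/2}.$$

Any fixed number of consecutive steps therefore become collinear, and for $N\ge2$ the hypothesis of [CGT91] fails on every run. The space is explored by a slow, persistent rotation of the steps. □

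## 6 Genericity Issues

### 6.1 Quadratic Functions

*Proof of Theorem 3(i).* The defect is zero. By Lemma 4(iii), if $K_j(H_0,s_0)=0$, then $K_j(H_n,s_n)=0$ for all $n$. If $K_j(H_0,s_0)>0$, the sequence $Y_n$ in the proof of Lemma 8 is positive and nondecreasing, so $1/K_j(H_n,e_n)$ is moderate.

Thus $d$ is the dimension of the Krylov space of $(H_0,s_0)$. This is also the Krylov space of $(H_0,x_0)$, because $s_0=-(I+H_0)^{-1}H_0x_0$. □

**Remark 13.** On a quadratic, compare with the diagonal formula of [LS94], in the original coordinates. There $M_n=I/t_n$ and

$$t_{n+1}=t_n+\langle As_n,s_n\rangle/|As_n|^2 .$$

Since $t_n\to\infty$, the direction of $x_n-\bar x$ tends to an eigenvector of $A$, with some eigenvalue $\lambda$. Then $t_n\sim n/\lambda$, and the error quotient is asymptotic to $1/n$. With exact proximal steps, a full matrix thus generically identifies the Hessian at the price of a quotient $N$ times larger. □

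### 6.2 Analytic Functions

The proof of Theorem 3(ii) compares two volumes. One iteration contracts volumes by a factor of order at most $n^N$, whereas the runs with $d<N$ enter sets that shrink faster.

We may assume $N\ge2$. Let $\Omega$ be the connected open set of pairs $(x,H)$ with $x\ne0$ and $H\succ0$. One iteration defines a map $\Theta=\Theta_2\circ\Theta_1$ of $\Omega$ into itself, where

$$\Theta_1(x,H)=(y,H)\ \text{ with }\ x=y+H\nabla f(y),\qquad\Theta_2(y,H)=(y,H+\Gamma(y,H)).$$

Here $\Gamma$ is the correction in (3), computed from

$$s=-H\nabla f(y),\qquad v=\nabla f(y)-\nabla f(y-s),\qquad u=s+Hv.$$

The map $\Theta_1$ is a diffeomorphism, with Jacobian $1/\det(I+H\nabla^2f(y))$.

Choose $\bar r>0$ such that $\frac12I\preceq\nabla^2f(x)\preceq2I$ for $|x|\le2\bar r$. Let $\Omega_n\subset\Omega$ be defined by

$$\|H\|\le2n,\qquad|x|\le\bar r,\qquad|y|\le\bar r,\qquad|\nabla f(y)|\le2N|s|/n .$$

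By Lemma 5 and (23), every run satisfies $(x_n,H_n)\in\Omega_n$ for large $n$.

**Lemma 14.** *There are $n_1$ and $C$ such that, for $n\ge n_1$, $\Theta$ is injective on $\Omega_n$ and its Jacobian there is at least $(Cn)^{-N}$.*

*Proof.* The Jacobian of $\Theta_1$ is at least $(1+4n)^{-N}$ on $\Omega_n$, so only $\Theta_2$ needs attention. Fix $(y,H)\in\Theta_1(\Omega_n)$. Let $H'$ range over the symmetric matrices with $\|H'-H\|\le\sqrt n$, and let $s',v',u'$ be the vectors attached to $(y,H')$. All the constants below are uniform in $(y,H)$.

For large $n$, the vectors $s'-s$ and $v'-v$ are $O(|s|/\sqrt n)$, and $\langle s',v'\rangle\ge\frac12|s'|^2$. By the Cauchy-Schwarz inequality,

$$\langle Hv,v\rangle\ge\frac{\langle s,v\rangle^2}{\langle H^{-1}s,s\rangle}\ge\frac{n|s|^2}{8N}.$$

Since $\langle H'v',v'\rangle=\langle Hv,v\rangle+O(\sqrt n\,|s|^2)$, we get $\langle u',v'\rangle\ge cn|s|^2$.

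Thus the triple $(s',v',u'/n)/|s|$ stays in a fixed compact set, on which $\Gamma$ is a smooth function of this triple. The derivatives of $s'$ and $v'$ with respect to $H'$ are $O(|\nabla f(y)|)=O(|s|/n)$. The derivative of $u'=s'+H'v'$ is then $O(|s|)$. So the derivative of the triple is $O(1/n)$, and on the whole ball of matrices $H'$,

$$\|\Gamma\|\le C,\qquad\|\partial\Gamma/\partial H'\|\le C/n .$$

In particular, the Jacobian of $\Theta_2$ is at least $\frac12$ for large $n$.

Suppose two points $(y,H)$ and $(y,H')$ of $\Theta_1(\Omega_n)$ have the same image. The first bound gives $\|H'-H\|\le2C\le\sqrt n$. The second then gives $\|H'-H\|\le(C/n)\|H'-H\|$, so $H'=H$. □

*Proof of Theorem 3(ii).* Consider a run with $d<N$. Let $q_n$ be a unit eigenvector of $H_n$ for its smallest eigenvalue $\lambda_n$. The sequence $\{\lambda_n\}$ is bounded, and

$$(PH_nP-\lambda_nI)Pq_n=-PH_nQq_n\simeq0.$$

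Since $PH_nP$ is of order $n$ on $E$, we get $Pq_n\simeq0$.

Moreover, $x_n=-s_n-M_ns_n+O(|x_{n+1}|^{1+\gamma})$, so Proposition 9(i) gives $Qx_n/|s_n|\simeq0$. By Lemma 6 and (23), $n!\,|x_n|$ is moderate and $n!\,\langle x_n,q_n\rangle$ is negligible.

For $\delta>0$, let $\Sigma_{n,\delta}$ be the set of $(x,H)\in\Omega_n$ such that

$$|x|\le(n!)^{-1+\delta}\quad\text{and}\quad|\langle x,q\rangle|\le(n!)^{-1-N\delta}\ \text{ for some unit eigenvector }q\text{ of }H.$$

We have shown that every run with $d<N$ lies in $\Sigma_{n,\delta}$ for some rational $\delta>0$ and all large $n$.

Almost every $H$ has simple eigenvalues. For such an $H$, the admissible $x$ lie in $N$ slabs of a ball, of total volume $O((n!)^{-N-\delta})$. By Fubini's theorem,

$$\operatorname{vol}\Sigma_{n,\delta}\le n^{O(1)}(n!)^{-N-\delta}.$$

For $k\ge n_1$, let $\mathcal Z_{k,\delta}$ be the set of points of $\Omega$ whose image under $\Theta^{n-k}$ lies in $\Sigma_{n,\delta}$ for all $n\ge k$. It is closed in $\Omega$. By Lemma 14, $\Theta^{n-k}$ is injective on it, with Jacobian at least $(C^nn!)^{-N}$. The change of variables formula gives

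$$\operatorname{vol}\mathcal Z_{k,\delta}\le(C^nn!)^N\,n^{O(1)}(n!)^{-N-\delta}\to0\quad\text{as }n\to\infty .$$

So $\mathcal Z_{k,\delta}$ is a null set.

We now use analyticity. The map $\Theta$ is analytic on the connected set $\Omega$, and by Lemma 14 its Jacobian is not identically zero. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. The starts with $d<N$ lie in the countable union of the sets $\Theta^{-k}(\mathcal Z_{k,\delta})$, so they form a null set. Finally, the inversion $H_0\mapsto M_0$ preserves null sets. □

**Remark 15.** Analyticity serves only to pull a null set back through finitely many iterations. We do not know whether (A) alone suffices in Theorem 3(ii). Our results concern exact proximal steps; they make no claim about the bundle implementation of [LS94] or about nonsmooth functions. □
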